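# Critical and Optimal Variance Inflation for the Extended Kalman Filter on Hyperbolic Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate Gaussian filters are commonly run with an inflated covariance, even when the model is perfect. Existing accuracy theorems show that enough inflation is sufficient. We determine when it is necessary, and how much is needed, for the extended Kalman–Bucy filter with multiplicative inflation at rate $\gamma$. The signal is a typical orbit in a uniformly hyperbolic set of a flow. Its unstable and neutral directions are observable, the observational noise has size $\epsilon\to0$, and the filter starts within $O(\epsilon)$ of the truth. We prove that the error along the flow obeys a planar differential equation with three explicit coefficients $a,b,c$, which we suppose nonzero. If they have the same sign, there is a sharp threshold $\gamma=2\sqrt{ac}\,\epsilon$. Below it, the error reaches order one in time of order $1/\epsilon$, while the reported covariance remains $O(\epsilon^2)$. Above it, after a suitable spin-up, the filter is accurate for any polynomially long time. If the signs differ, the uninflated filter is accurate on such times but loses a constant factor in mean square error. Both cases occur. Among rates $\epsilon^{1-\beta}\le\gamma\le\epsilon^\beta$, for any small $\beta>0$, the asymptotically best one is an explicit multiple of $\epsilon^{2/3}$.

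## 1. Introduction

Filters for chaotic systems usually replace the conditional distribution of the state by a Gaussian. Their characteristic failure is *filter divergence*: the computed covariance becomes small, the data receive too little weight, and the estimate leaves the signal. The standard remedy is variance inflation, whose strength is found by tuning.

Law, Shukla and Stuart [11] proved that sufficient inflation makes 3DVAR accurate for the partially observed Lorenz '63 model. They proposed the analysis of the extended and ensemble Kalman filters as a next step. Accuracy theorems now exist for wider classes of models and filters [7, 16, 17]. There is also a stability theory for the extended Kalman filter (ExKF) with real or artificial model noise [6, 14]. These results give sufficient conditions. They do not say whether a filter that propagates its own covariance needs inflation when the model is perfect and the noise is arbitrarily small.

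Linear theory suggests that it does not. The Kalman covariance collapses onto the unstable and neutral subspace [2], and the uninflated filter is optimal. For nonlinear models the evidence is largely numerical [3, 18]. Palatella and Trevisan [13] attributed divergence to nonlinear interactions between Lyapunov vectors. Raanes, Bocquet and Carrassi [15] discuss heuristic mechanisms and note the difficulty of deriving quantitative rules for inflation. Recent experiments on a stochastic Lorenz model also point to the importance of second-order terms [10]. The rigorous example of Kelly, Majda and Tong [8] concerns a different phenomenon, the escape of an ensemble to infinity for a specially constructed map.

We answer the question for the ExKF on uniformly hyperbolic sets, with continuous linear observations and an initial error of the size of the noise. The mechanism lies in the direction of the flow. Without inflation, linear theory makes the variance in this direction decay like $\epsilon^2/t$. Meanwhile the quadratic terms that the filter neglects push the estimate along the orbit at a speed of order $\epsilon^2$. By time $1/\epsilon$ the resulting phase error is comparable with the noise. This error also shifts the neutral growth rate seen by the covariance equation, and so acts as extra inflation or deflation. We derive the closed system governing this feedback and obtain three conclusions from it.

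* When its three coefficients have the same sign, inflation is necessary, with critical rate $2\sqrt{ac}\,\epsilon$. Otherwise, if they are nonzero, the uninflated filter is accurate but biased (Theorem 4.1).
* Between the scales $\epsilon$ and $1$, inflation at rate $\gamma$ adds $\gamma/2+\mathcal I a^2\epsilon^2/\gamma^2$ to the normalized mean square error in the observed variables. Here $\mathcal I$ is the information rate for the phase (Theorem 5.1).
* With the classical second-order correction to the mean, every positive multiple of $\epsilon$ is a sufficient rate (Corollary 4.3).

Several ingredients have precedents. Ljung [12] studied the ExKF as a parameter estimator for linear systems through an averaged differential equation. A phase drift of order $\epsilon^2$ is known for noisy limit cycles [4]. The exponent $2/3$ is familiar from the tracking of a drifting parameter [1], although here the filter generates the drift itself.

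Section 2 describes the setting and defines the coefficients. Section 3 derives the planar system. Sections 4 and 5 treat critical and optimal inflation. Section 6 gives examples, including chaotic attractors on which divergence occurs, and Section 7 concludes.

## 2. Set-Up

### 2.1 Forward Model: Hyperbolic Flows

The signal and the data satisfy
$$\dot v=F(v),\qquad dz=Hv\,dt+\epsilon\,dw .$$
Here $F\in C^3(\mathbb R^p;\mathbb R^p)$, $H$ is a matrix, and $w$ is a standard Brownian motion, which we extend to negative times. Put $R=H^TH$ and $A=DF(v)$. Let $S(t,u)$ be the propagator of the variational equation $\dot x=Ax$. Functions of the state, including $F$, are evaluated at $v(t)$ unless another argument is shown. We assume the following throughout.

**(A1)** The signal lies in a compact invariant set $\Lambda$ without equilibria. On $\Lambda$ there is a continuous invariant splitting $\mathbb R^p=E^u\oplus\mathbb RF\oplus E^s$ with $E^u\neq0$. The propagator contracts $E^s$ forwards and $E^u$ backwards at a uniform exponential rate.

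**(A2)** Along any orbit in $\Lambda$, no nonzero solution of the variational equation in $E^{cu}=E^u\oplus\mathbb RF$ satisfies $Hx(t)=0$ for all $t\ge0$.

**(A3)** There is an invariant probability measure $\mu$ on $\Lambda$, with mean denoted by $\langle\cdot\rangle$, such that for each continuous $\psi$ and each $\eta>0$,
$$\Big|\int_u^t(\psi(v)-\langle\psi\rangle)\Big|\le\eta(t-u)+C_{\psi,\eta}\log(2+t),\qquad 0\le u\le t .$$

By compactness, (A2) implies that the observability Gramian over some fixed time is uniformly positive on $E^{cu}$.

Assumption (A3) holds for periodic orbits. By the Borel–Cantelli lemma, it also holds for $\mu$-almost every orbit if
$$\mu\Big(\Big|\frac1t\int_0^t\psi(v)-\langle\psi\rangle\Big|>\eta\Big)$$
decays exponentially in $t$ for all continuous $\psi$ and all $\eta>0$. This large deviation bound is classical for the SRB measure of a hyperbolic attractor [9]. From now on the signal is fixed, and probability refers only to $w$.

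For the Lorenz '63 model with $H=(1,0,0)$, assumption (A2) holds on every set satisfying (A1). Indeed, if the first component of a variational solution vanishes, the energy identity shows that the other two decay. No nonzero solution in $E^{cu}$ decays. Hyperbolic periodic orbits and horseshoes of that model are therefore covered. The whole Lorenz attractor contains an equilibrium and is not covered.

### 2.2 ExKF: Continuous Time Data

The filter has mean $m$ and covariance $\epsilon^2P$, where
$$
\begin{aligned}
dm&=F(m)\,dt+PH^T(dz-Hm\,dt),\\
\dot P&=DF(m)P+P\,DF(m)^T-PRP+\gamma P .
\end{aligned}\tag{2.1}
$$
The error is $\delta=m-v$. We take $\delta(0)=O(\epsilon)$ deterministic, and $P(0)$ positive definite and independent of $\epsilon$. There are two regimes.

**(I)** $\gamma(t)=\epsilon\kappa(\epsilon t)$. The *schedule* $\kappa\ge0$ is piecewise constant, with finitely many jumps and final value $\kappa_\infty$. This includes $\gamma=0$. In this regime we set $\beta=1/2$.

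**(II)** $\gamma$ is constant in time and $\epsilon^{1-\beta}\le\gamma\le\epsilon^\beta$, for a fixed $\beta\in(0,1/2]$. In this regime we set $\kappa=\gamma/\epsilon$.

We write $\ell=\log(1/\epsilon)$ and $T=\epsilon^{-N}$, where $N\ge2$ is arbitrary and fixed. The abbreviation *whp* means with probability tending to one as $\epsilon\to0$.

### 2.3 Linear Theory

Let $\omega$ be the row vector with $\omega F=1$ and kernel $E^u\oplus E^s$. It measures displacement in phase. Let the columns of $Y(t)$ solve the variational equation and form a basis of $E^u$. Let $Y^+$ be the left inverse of $Y$ that vanishes on $\mathbb RF\oplus E^s$. Define
$$\Gamma(t)=\int_{-\infty}^tY^TRY,\qquad \Pi=Y\Gamma^{-1}Y^T,\qquad G=(Y^+)^T\Gamma Y^+,\qquad U=YY^+,$$
$$f(t)=F-\int_{-\infty}^t\big(S(u,t)\Pi(t)\big)^TR\,F(v(u))\,du .$$
By (A1) and (A2), $\Pi$, $G$, $U$ and $f$ are continuous functions on $\Lambda$ that do not depend on the choice of $Y$. The vector $f$ is a unit phase shift, corrected within $E^u$ to fit the past data.

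Set
$$q(x,x')=\tfrac12\,\omega D^2F(x,x'),\qquad q(x)=q(x,x),\qquad \mathcal I=\langle|HF|^2\rangle>0 .$$
A colon denotes the trace pairing. Let $h$ be the $\mu$-mean of the sum of the positive Lyapunov exponents. Let $\hat S$ be the propagator of $\hat A=A-\Pi R$.

**Properties 2.1.**

1. $\dot\Pi=A\Pi+\Pi A^T-\Pi R\Pi$, $\ \dot G=-A^TG-GA+U^TRU$, and $G\Pi=U^T$.
2. $\dot f=\hat Af$, $\ \dot\omega=-\omega\hat A$, $\ \omega f=1$, and for some $\lambda>0$,
$$\hat S(t,u)=f(t)\omega(u)+O(e^{-\lambda(t-u)}),\qquad u\le t .$$
3. $\langle\operatorname{tr}R\Pi\rangle=2h$, $\ \langle|Hf|^2\rangle=\mathcal I$, and $\langle q(F)\rangle=0$.

*Proof.* Item 1 follows from the definitions by differentiation.

The matrix $Y\Gamma^{-1}$ solves the equation generated by $\hat A$, so $\hat S(t,u)\Pi(u)=(S(u,t)\Pi(t))^T$. Thus $\hat S$ contracts $E^u$. It agrees with $S$ on $(E^u\oplus E^s)/E^u$, so it contracts $\ker\omega$. The same identity gives $f-F=-\int_{-\infty}^t\hat S\,\Pi RF$, and item 2 follows.

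For item 3, derivatives along the flow of functions on $\Lambda$ have mean zero. We have $\operatorname{tr}R\Pi=\frac d{dt}\log\det\Gamma$, and $\det\Gamma/\det Y^TY$ is a positive continuous function on $\Lambda$. This gives the first identity. The others follow from
$$\tfrac d{dt}\big[(f-F)^TG(f-F)\big]=|HF|^2-|Hf|^2,\qquad \tfrac d{dt}(\omega AF)=2q(F).\qquad\square$$

We decrease $\lambda$ so that it is also a valid rate in (A1). The normalized error predicted by linear theory is
$$\xi(t)=\int_{-\infty}^t\hat S(t,u)\Pi(u)H^Tdw(u).$$
This Gaussian process takes values in $E^u$, has covariance $\Pi(t)$, and has exponentially decaying correlations.

### 2.4 The Slow System

Define
$$a=-\langle q:\Pi\rangle,\qquad b=-\langle q(f-F)\rangle,\qquad c=-\langle q(f+F)\rangle .\tag{2.2}$$
By Properties 2.1, $b=\langle2q(f,F)-q(f)\rangle$ and $b-c=4\langle q(f,F)\rangle$. With a prime denoting differentiation in $\tau=\epsilon t$, the slow system is
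$$\vartheta'=a+b\vartheta^2-g\vartheta,\qquad g'=g\big(\kappa+(b-c)\vartheta-g\big),\tag{2.3}$$
with $\vartheta(0+)=0$ and $g(0+)=\infty$. The quantity $\epsilon\vartheta$ will be the phase error, and $\epsilon g$ the rate at which the filter corrects it.

To interpret the initial condition, put $(x_1,x_2)=(\vartheta/g,1/g)$. Then
$$x_1'=ax_2+c\,x_1^2/x_2-\kappa x_1,\qquad x_2'=1-\kappa x_2-(b-c)x_1 .\tag{2.4}$$
On a cone $|x_1|\le Bx_2$ this field is Lipschitz, and it has a Lipschitz extension to the plane. The solution from the origin has $x_2\sim\tau$ and $x_1=O(\tau^2)$, so it starts inside the cone. Hence (2.3) has a unique solution. We denote its maximal interval by $(0,\tau_*)$.

## 3. Analysis of the Error Dynamics

### 3.1 Preliminary Calculations

Put $M=DF(m)-A$ and $n=F(m)-F(v)-A\delta$. The deviations from linear theory, $\zeta=\delta-\epsilon\xi$ and $\Delta=P-\Pi$, satisfy
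$$d\zeta=(\hat A\zeta+n-\Delta R\delta)\,dt+\epsilon\Delta H^Tdw,\tag{3.1}$$
$$\dot\Delta=\hat A\Delta+\Delta\hat A^T-\Delta R\Delta+MP+PM^T+\gamma P .\tag{3.2}$$

The phase variance can become very small, so we need an equation for it with small *relative* error. For this we use the precision matrix modulo $E^s$. Let $\Theta$ have full row rank and kernel $E^s$, with $\dot\Theta=-\Theta A$. Let $Z$ be the projection onto $E^{cu}$ along $E^s$. Define
$$J=\Theta^T(\Theta P\Theta^T)^{-1}\Theta,\qquad L=PJ,\qquad V=L-Z,\qquad \Sigma=P-PJP .$$
Then $JPJ=J$, and $L$ is a projection with kernel $E^s$. Both $V$ and $\Sigma$ have range in $E^s$, and $V$ vanishes on $E^s$.

Write $\Phi=MP+PM^T-PRP+\gamma P$. Differentiation gives $\dot J=-A^TJ-JA-J\Phi J$ and $\dot L=AL-LA+(\mathrm{Id}-L)\Phi J$. With $A_1=A+(\mathrm{Id}-L)M$, it follows that
$$
\begin{aligned}
\dot J&=-A^TJ-JA-JML-L^TM^TJ+L^TRL-\gamma J,\\
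\dot V&=AV-VA+(\mathrm{Id}-L)ML+\Sigma(M^TJ-RL),\\
\dot\Sigma&=A_1\Sigma+\Sigma A_1^T-\Sigma R\Sigma+\gamma\Sigma .
\end{aligned}\tag{3.3}
$$

Now set
$$j=F^TJF,\quad s=1/j,\quad \chi=F^TJ\delta,\quad \theta=s\chi,\quad \tilde\omega=sF^TJ,\quad \tilde F=LF .$$
If $x\sim N(\delta,\epsilon^2P)$, then $\theta$ and $\epsilon^2s$ are the mean and variance of $\omega x$ given $Ux=0$. Since $\dot F=AF$, equations (2.1) and (3.3) give the exact identities
$$\frac{dj}{dt}=|H\tilde F|^2-(\gamma+2\tilde\omega M\tilde F)\,j,\tag{3.4}$$
$$d\chi=\big[j\tilde\omega(n-ML\delta)-(M\tilde F)^TJ\delta+\tilde F^TR(L\delta-\delta)-\gamma\chi\big]dt+\epsilon(H\tilde F)^Tdw .\tag{3.5}$$

### 3.2 Averaging Theorem

We call the filter *accurate with offset* $\vartheta_\infty$ if two conditions hold for every $N\ge2$. First, whp it exists on $[0,T]$ and satisfies $|\delta|\le\epsilon\ell^3$ there. Second,
$$\frac1{\epsilon^2T}\int_0^T|H\delta|^2dt\longrightarrow2h+\mathcal I\vartheta_\infty^2\quad\text{in probability}.$$

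**Theorem 3.1.** *Assume (A1)–(A3) and regime (I). For every $\bar\tau<\tau_*$,*
$$\sup_{\epsilon^{-1/2}\le t\le\bar\tau/\epsilon}\big|\epsilon^{-1}\delta(t)-\xi(t)-\vartheta(\epsilon t)f(t)\big|\longrightarrow0\quad\text{in probability}.\tag{3.6}$$
*Suppose also that $\tau_*=\infty$, and that the solution of (2.3) tends to an equilibrium $(\vartheta_\infty,g_\infty)$ which is asymptotically stable in the half-plane $g\ge0$. Then (3.6) holds with $T$ in place of $\bar\tau/\epsilon$, and the filter is accurate with offset $\vartheta_\infty$.*

*Proof.* Lemma 3.4 below approximates $(\theta/\epsilon,\mathcal Is/\epsilon)$ by a curve $(\bar\vartheta,\bar g)$ that solves (2.3) up to relative errors of size $\eta$. Take $B>1+\sup_{(0,\bar\tau]}|\vartheta|$, and work until $|\bar\vartheta|$ reaches $B$. For small $\eta$, (3.13) gives
$$\bar g'\le\bar g(C-\bar g/2),\qquad |\bar\vartheta|'\le C-\bar g(|\bar\vartheta|-C\eta).$$
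The first inequality implies $s=O(\epsilon^{1/2})$, so neither threshold in Lemma 3.4 is reached. The second gives $|\bar\vartheta|\le C(\eta+\tau)$.

The pair $(\bar\vartheta/\bar g,1/\bar g)$ solves (2.4) with error $O(\eta(1+1/\bar g))$. It is $O(\epsilon^{1/2})$ at its starting time $\tau=\epsilon^{1/2}$. Gronwall's inequality on the cone shows that it stays within $O(\eta)$ of the exact solution.

Use this estimate for $\tau\ge\tau_0$, and the bound $C(\eta+\tau)$ for $\tau\le\tau_0$. Taking $\tau_0$ small and then $\eta$ small makes $\sup|\bar\vartheta-\vartheta|$ arbitrarily small. In particular $B$ is not reached, and (3.6) follows from (3.9). We have also shown that
$$(\theta/\epsilon,\ \mathcal Is/\epsilon)(\tau/\epsilon)\to(\vartheta,g)(\tau)\quad\text{in probability},\qquad 0<\tau<\tau_* .\tag{3.7}$$

For the second statement, fix a small neighbourhood of the equilibrium in the half-plane. By asymptotic stability there are a smaller ball and a time $\tau_2$ with the following property. Exact solutions starting in the ball stay in a compact subset of the neighbourhood, and at time $\tau_2$ lie in the ball of half the radius. For small $\eta$, Gronwall's inequality shows that approximate solutions starting in the ball stay in the neighbourhood and are back in the ball at time $\tau_2$. The curve enters the ball by the first part of the proof. Iteration therefore extends (3.6) to time $T$.

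Finally, the time averages of $|H\xi|^2-\operatorname{tr}R\Pi$ and $\vartheta\,H\xi\cdot Hf$ have mean zero and variance $O(1/T)$. The interval $[0,\epsilon^{-1/2}]$ is negligible by Lemma 3.4. Accuracy follows from (A3) and Properties 2.1(3). $\square$

The proof relied on the next three lemmas, which hold in both regimes. The first contains the probabilistic estimates.

**Lemma 3.2.** *Let $X$ be any of the processes*
$$\int(q(\xi)+a),\quad\int q(\xi,f),\quad\int q(\xi,F),\quad\int(HF)^Tdw,\quad\int(\psi-\langle\psi\rangle),$$
*where $\psi$ ranges over a fixed finite set of continuous functions. For every $\eta>0$ there is $C_\eta$ such that whp, for all $0\le u\le t\le2T$,*
$$|X(t)-X(u)|\le\eta(t-u)+C_\eta\ell .\tag{3.8}$$
*Also whp, in the same range, $|\xi(t)|\le\ell$, and $|w(t)-w(u)|\le\ell$ when $t-u\le1$.*

*Proof.* Gaussian tail bounds on unit intervals and a union bound give the last two estimates, even with $C\sqrt\ell$ in place of $\ell$. They also bound the oscillation of each $X$ on unit intervals by $C\ell$. It therefore suffices to consider integers $u,t$.

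The deterministic parts are covered by (A3). The linear random parts are Gaussian with variance $O(t-u)$. The covariance operator of $\xi$ on $L^2[u,t]$ has norm $O(1)$ and trace $O(t-u)$. Thus $\int_u^t(q(\xi)-q:\Pi)$ has the law of $\sum_i\nu_i(Z_i^2-1)$, where the $Z_i$ are independent standard Gaussians, $|\nu_i|\le C$ and $\sum\nu_i^2\le C(t-u)$.

In each case, the logarithmic moment generating function at a small argument $\alpha$ is at most $C\alpha^2(t-u)$. For small $\eta$, the probability of exceeding $\eta(t-u)+x$ in absolute value is therefore at most $2e^{-\eta x/C}$. Take $x=C_\eta\ell$ and sum over the $O(T^2)$ pairs. $\square$

On this event, integration by parts bounds a stochastic integral $\int k\,dw$ over at most unit time by $C\ell\sup(|k|+|\dot k|)$. We use this bound without further mention. Put
$$\bar\gamma=\sup_t\gamma(t),\qquad\rho=|\theta|+\epsilon\ell,\qquad r=\rho+s+\bar\gamma .$$

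**Lemma 3.3.** *There are constants $t_0,d_0,C>0$ with the following property. Let $\sigma=\inf\{t:|\delta|\ge d_0\}$. Whp, $|\delta|\le\epsilon\ell$ on $[0,t_0]$, and $|P|\le C$ on $[0,\sigma\wedge2T]$. Moreover, on $[t_0,\sigma\wedge2T]$ we have $r\le C$, $|\theta|\le C|\delta|$, and*
$$|\delta-\epsilon\xi-\theta f|\le Cr\rho,\qquad|\Delta|+|V|+|\dot V|\le Cr,\tag{3.9}$$
$$\dot s/s=\gamma+4q(\delta,F)-s|HF|^2+O(r^2),\tag{3.10}$$
$$d\chi=j\big[-q(\delta)-2\theta q(\delta,F)-\gamma\theta+O(r^2\rho)\big]dt+\epsilon(H\tilde F)^Tdw,\tag{3.11}$$
$$d\theta=\big[-q(\delta)+2\theta q(\delta,F)-s|HF|^2\theta+O(r^2\rho)\big]dt+\epsilon s(H\tilde F)^Tdw .\tag{3.12}$$

*Proof.* **Step 1: the linear transient.** First take $\delta=0$ and $\gamma=0$. Then (3.3) gives $|\Sigma|\le Ce^{-2\lambda t}$. The propagator $V\mapsto S(t,u)VS(u,t)$ contracts at rate $\lambda$, because $S$ is bounded backwards on $E^{cu}$. Hence $V\to0$.

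For variational solutions $x,x'$ in $E^{cu}$ we have $\frac d{dt}(x^TJx')=HLx\cdot HLx'$. So $J-G\to0$ on $E^u\times E^u$, $J$ is bounded on $E^u\times\mathbb RF$, and $j\asymp t$. Inverting $J$ on $E^{cu}$ gives $ZPZ^T-\Pi\to0$. Since $P=L(ZPZ^T)L^T+\Sigma$, the quantity
$$\iota=\big(|\Delta|+|V|+j|\Sigma|+s\big)(t_0)$$
tends to zero as $t_0\to\infty$.

Now return to the filter. On a fixed interval, $P$ converges in probability to this linear solution, and $\sup|\delta|/\epsilon$ is tight. We may therefore make $\iota$ as small as we wish whp, with $|\delta|+|\zeta|\le\epsilon\ell$ on $[0,t_0]$.

**Step 2: the covariance.** Work before $\sigma$, for as long as $|\Delta|+|V|\le\alpha$. We will choose $\alpha$, then $t_0$, then $d_0\le\alpha$. For now, constants are independent of all three. We may assume $\bar\gamma\le d_0$.

Block inversion on $E^u\oplus\mathbb RF$ gives
$$J=j\,\tilde\omega^T\tilde\omega+O(1),\qquad\tilde\omega=\omega+O(|\Delta|),\qquad\omega\Delta\omega^T=s+O(|\Delta|^2).$$
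By (A2), the integral of $|H\tilde F|^2$ over intervals of some fixed length is bounded below. Equation (3.4) then gives
$$s\le C(\iota+d_0),\qquad j\le Cj(t_0)(1+t-t_0)e^{Cd_0(t-t_0)} .$$
The equation generated by $A_1$ preserves $E^s$ and contracts it at rate $\lambda-Cd_0$. Hence $|\Sigma|(1+|J|)\le C\iota e^{-\lambda(t-t_0)}$.

Write $x^*(t)=\sup_{t_0\le u\le t}e^{-\lambda(t-u)/4}|x(u)|$. Apply variation of constants to $V$ in (3.3), and to $\Delta-(\omega\Delta\omega^T)ff^T$ in (3.2). By Properties 2.1(2), the second propagator also contracts at rate $\lambda$. We obtain
$$\Delta^*+V^*\le C\big(s^*+\delta^*+\bar\gamma+\iota e^{-\lambda(t-t_0)/4}+(\Delta^*)^2\big).$$
For small $\alpha$ the last term can be absorbed. If $\iota$ and $d_0$ are small, the remaining terms total less than $\alpha/2$. Thus the bound by $\alpha$ persists until $\sigma$.

We may also arrange that $|\dot s/s|\le C(\iota+d_0)\le\lambda/4$. Then $s^*=s$ and $e^{-\lambda(t-t_0)/4}\le s(t)/s(t_0)$. It follows that
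$$\Delta^*+V^*+|\dot V|\le C_{t_0}(s+\delta^*+\bar\gamma).$$

**Step 3: the error.** Put $\rho_1=\delta^*+\epsilon\ell$ and $r_1=\Delta^*+\rho_1+\bar\gamma$. Then $r_1\le4\alpha$ and $|\dot\Delta|\le Cr_1$. From (3.1),
$$|\zeta-f\omega\zeta|\le C\big(\epsilon\ell e^{-\lambda(t-t_0)}+r_1\rho_1\big).$$
Also, $\omega\delta=\omega\zeta$ changes by at most $Cr_1(t)\rho_1(t)$ during the unit of time preceding $t$. Summing over unit intervals gives, for $t_0\le u\le t$,
$$|\delta(u)|\le C\big(|\omega\delta(t)|+\epsilon\ell+\alpha e^{\lambda(t-u)/4}\rho_1(t)\big).$$
These constants do not depend on $\alpha$, and $|\theta-\omega\delta|\le C|\Delta||\delta|$. If $\alpha$ was chosen small enough, we conclude that $\rho_1\le C\rho$.

Now allow constants to depend on $t_0$. Step 2 gives $r_1\le Cr$ and $e^{-\lambda(t-t_0)}\le Cs$. This proves (3.9).

**Step 4: the equations.** Since $\xi,f\in E^{cu}$, (3.9) gives $L\delta-\delta=O(r\rho)$. Taylor's formula and the block inversion yield
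$$\tilde\omega(n-ML\delta)=-q(\delta)+O(r\rho^2),\qquad\tilde\omega M\tilde F=2q(\delta,F)+O(r\rho),$$
$$(M\tilde F)^TJ\delta=j\theta\,\tilde\omega M\tilde F+O(\rho^2).$$
Substitute these in (3.4) and (3.5), using $1\le jr$. This gives (3.10) and (3.11). The product rule for $\theta=s\chi$ gives (3.12). $\square$

**Lemma 3.4.** *Let $t_1=\epsilon^{-\beta}$. For every $\eta>0$ there is $K$ such that the following holds whp. We have $|\delta|\le\epsilon\ell^3$ on $[0,t_1]$. Let $t_\eta$ be the first time after $t_1$ at which*
$$|\theta|=1/(K\ell),\qquad s=\epsilon^{\beta/2}+|\theta|,\qquad\text{or}\qquad t=T .$$
*Then $t_\eta<\sigma$. On $[\epsilon t_1,\epsilon t_\eta]$ there is a continuous, piecewise $C^1$ curve $(\bar\vartheta,\bar g)$, starting with $|\bar\vartheta|\le\eta$ and $\bar g\asymp\epsilon^{\beta-1}$, such that*
$$|\theta/\epsilon-\bar\vartheta|\le\eta(1+|\bar\vartheta|),\qquad\big|\log(\mathcal Is/\epsilon)-\log\bar g\big|\le\eta,$$
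*and*
$$\frac{|\bar\vartheta'-a-b\bar\vartheta^2+\bar g\bar\vartheta|}{1+|\bar\vartheta|}+\Big|\frac{\bar g'}{\bar g}-\kappa-(b-c)\bar\vartheta+\bar g\Big|\le\eta\,(1+|\bar\vartheta|+\bar g+\kappa).\tag{3.13}$$

*Proof.* It suffices to treat small $\eta$ and obtain the bounds with $C\eta$ in place of $\eta$.

On $[t_0,t_1]$, work while $|\theta|\le\epsilon^{0.9}$. Equation (3.4) gives $j\asymp t$, so $r\le C/t$. Use (3.11), together with (3.8) and $\tilde F-F=VF$, to obtain
$$|\chi(t)|\le C\Big(\epsilon\ell^2+\eta\epsilon t+\epsilon^{1.8}t^2+\int_{t_0}^t(\bar\gamma+u^{-2})|\chi(u)|\,du\Big).$$
Gronwall's inequality gives $|\theta|\le C(\epsilon\ell^2/t+\eta\epsilon+\epsilon^{1.3})$. This justifies the working assumption and proves the claims up to time $t_1$.

Put $\ell_\eta=C_\eta\ell/\eta$ and $K=C_\eta/\eta^2$. Divide the time after $t_1$ into blocks of length between $\ell_\eta$ and $2\ell_\eta$, with the jumps of $\gamma$ among the endpoints. By (3.8), each $X$ changes over a block by at most $2\eta$ times its length.

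Consider a block that begins before $t_\eta$. Evaluate $\theta,s,r,\rho$ at its left endpoint, and put $\rho_0=\epsilon+|\theta|$ and $r_0=\rho_0+s+\gamma$. Then
$$\ell_\eta r\le C\eta,\qquad\ell_\eta r\rho\le C\eta\rho_0,\qquad\ell_\eta r^2\le C\eta r_0,\qquad\ell_\eta r^2\rho\le C\eta r_0\rho_0 .\tag{3.14}$$
Indeed, if $|\theta|\le\epsilon^{\beta/2}$, then $r\le C\epsilon^{\beta/2}$, $\rho\le\ell\rho_0$ and $r\le C\ell r_0$. Otherwise $r,\rho,r_0,\rho_0$ are all comparable with $|\theta|$, and $\ell_\eta|\theta|\le\eta$.

By (3.10), (3.12) and a continuity argument, $\theta$ varies over the block by $O(\ell_\eta r\rho)$, and $\log s$ varies by $O(\ell_\eta r)$. In particular $\sigma$ is not reached.

Insert (3.9) in (3.12) and (3.10), and freeze $\theta$ and $s$. The errors per unit time are $O(\ell_\eta r^2\rho)$ and $O(\ell_\eta r^2)$ respectively, including the error in the stochastic integral. The frozen right-hand sides are
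$$\big[-\epsilon^2q(\xi)-2\epsilon\theta q(\xi,f-F)+\theta^2(2q(f,F)-q(f))-s\theta|HF|^2\big]dt+\epsilon s(HF)^Tdw$$
and
$$\gamma+4\epsilon q(\xi,F)+4\theta q(f,F)-s|HF|^2 .$$
By (3.8) and (3.14), the mean rates of change of $\theta$ and $\log s$ over the block are
$$a\epsilon^2+b\theta^2-\mathcal Is\theta+O(\eta r_0\rho_0)\qquad\text{and}\qquad\gamma+(b-c)\theta-\mathcal Is+O(\eta r_0).$$
Define $\bar\vartheta$ and $\log\bar g$ by linear interpolation of $\theta/\epsilon$ and $\log(\mathcal Is/\epsilon)$ between block endpoints. Another use of (3.14) gives the stated bounds. $\square$

## 4. Analysis of Critical Inflation

**Theorem 4.1.** *Assume (A1)–(A3), regime (I), and $abc\ne0$.*

*(i) Suppose that $a,b,c$ have the same sign and $\kappa_\infty<2\sqrt{ac}$. Then $\tau_*<\infty$, whatever the earlier values of the schedule. There is $d_*>0$, independent of $\epsilon$, such that for each $d\in(0,d_*]$,*
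$$\epsilon\,\inf\{t:|m(t)-v(t)|\ge d\}\longrightarrow\tau_*\quad\text{in probability}.$$
*Whp the covariance $\epsilon^2P$ is $O(\epsilon^2)$ up to this hitting time.*

*(ii) Suppose that $a,b,c$ have the same sign and $\kappa_\infty>2\sqrt{ac}$. There is a nonincreasing schedule with final value $\kappa_\infty$ for which the filter is accurate with offset*
$$\vartheta_\infty=\frac{2a}{\kappa_\infty+\sqrt{\kappa_\infty^2-4ac}} .$$
*The constant schedule suffices if $\kappa_\infty^2>4\max(ab,ac)$.*

*(iii) Suppose that $a,b,c$ do not all have the same sign. Then the filter with $\gamma=0$ is accurate with a nonzero offset. Its square is the smallest positive element of $\{-a/b,\,-a/c\}$.*

*Proof.* Reversing the signs of $\theta$ and $\vartheta$ reverses those of $a,b,c$, so we may assume $a>0$. Then $\vartheta>0$ on $(0,\tau_*)$. The variables $x=1/\vartheta$ and $y=g/\vartheta$ satisfy
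$$x'=y-b-ax^2,\qquad y'=-y\,\varphi(x),\qquad\varphi(x)=ax+c/x-\kappa .\tag{4.1}$$
Parts (ii) and (iii) follow from Theorem 3.1 and Lemma 4.2 below.

In case (i), that lemma shows that $\tau_*<\infty$ and that $x,y\to0$ as $\tau\to\tau_*$. Theorem 3.1 and Lemma 3.4 give the lower bound on the hitting time. For the upper bound we must follow the error from size $\epsilon$ to size one. Take $N=2$.

**Growth to size $1/\ell$.** Let $\bar x=1/\bar\vartheta$ and $\bar y=\bar g/\bar\vartheta$ for the curve of Lemma 3.4. Consider the region
$$0<\bar x\le x_0,\qquad 0<\bar y\le\min(b,\mathcal I)/4 .$$
There, by (3.13), the equations for $\bar x$ and $\log\bar y$ hold with errors $O(\eta)$ and $O(\eta/\bar x)$. Fix $x_0$ and $\eta$ so small that
$$-2b\le\bar x'\le-\frac b2,\qquad(\log\bar y)'\le-\frac c{2\bar x}\le\frac c{4b}(\log\bar x)' .$$
This also fixes $K$.

Choose $\tau_1<\tau_*$ close to $\tau_*$. By (3.7), whp the curve is in the region at time $\tau_1$. It then stays there, with $\bar y\le C\bar x^k$ and $k=\min(1,c/(4b))$. Since $s<\theta$ in the region, the time $t_\eta$ is reached with
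$$\theta(t_\eta)=\frac1{K\ell},\qquad s(t_\eta)\le\epsilon^{k/2},\qquad\epsilon t_\eta\le\tau_1+Cx(\tau_1).\tag{4.2}$$

**Growth to size one.** Averaging over blocks is no longer valid. However, $s$ is now too small to recover in the time that remains. Let $\psi=2q(f,F)-q(f)$, which has mean $b$. Let $C_1$ be its constant in (3.8) for the tolerance $b/4$, and set $K_1=4(K+C_1)/b$.

For a constant $d_*<d_0$ to be chosen, work on $[t_\eta,t_\eta+K_1\ell]$ while
$$|\delta|<d_*,\qquad\theta>\ell^{-2},\qquad s<\epsilon^{k/4}.$$
Then $r\le C\theta\le Cd_*$. Let $\hat\theta$ be $\theta$ minus the stochastic integral in (3.12) taken from $t_\eta$. This integral is $O(\epsilon\ell^2)$. Equations (3.9) and (3.12) give
$$\frac{d\hat\theta}{dt}=\hat\theta^2\big(\psi+O(d_*)\big).$$
For small $d_*$, this and (3.10) imply
$$\frac1{\hat\theta(t)}\le(K+C_1)\ell-\frac b2(t-t_\eta),\qquad s(t)\le\epsilon^{k/2-Cd_*K_1}.$$
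Choose $d_*$ so that also $Cd_*K_1<k/4$. This choice does not depend on $\tau_1$.

The conditions on $\theta$ and $s$ cannot be the first to fail. Nor can all three conditions hold on the whole interval, since $1/\hat\theta$ would become negative. Hence $|\delta|$ reaches $d_*$ by time $t_\eta+K_1\ell$. Letting $\tau_1\to\tau_*$ in (4.2) proves the upper bound. The covariance bound is part of Lemma 3.3. $\square$

It remains to establish the behaviour of the planar system.

**Lemma 4.2.** *Let $a>0$. In case (i) of Theorem 4.1, $\tau_*<\infty$ and $x,y\to0$ as $\tau\to\tau_*$. In cases (ii) and (iii), for schedules as described there, the solution is global. It tends to an asymptotically stable equilibrium with the stated value of $\vartheta_\infty$.*

*Proof.* In case (i), suppose that $\tau_*=\infty$. Eventually $\varphi\ge2\sqrt{ac}-\kappa_\infty>0$, so $y\to0$. Then eventually $x'\le-b/2$, which contradicts $x>0$. Hence $\tau_*<\infty$.

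A solution with bounded $\vartheta$ can be continued, so $\liminf_{\tau\to\tau_*}x=0$. Since $x'\ge-b-ax^2$, we have $x\le C(\tau_*-\tau)$ near $\tau_*$. Thus $\int^{\tau_*}\varphi=\infty$ and $y\to0$.

For the other cases, let $\kappa$ be constant. Consider an equilibrium with
$$y_\infty=b+ax_\infty^2\ge0,\qquad\varphi(x_\infty)\ge0,\qquad y_\infty\varphi(x_\infty)=0 .$$
The Volterra-type function
$$\mathcal V=y-y_\infty\log y+\int_{x_\infty}^x\big(\varphi-\varphi(x_\infty)\big)$$
satisfies
$$\mathcal V'=-\varphi(x_\infty)\,y-a\big(\varphi(x)-\varphi(x_\infty)\big)(x^2-x_\infty^2).$$
Suppose that $\varphi$ is strictly increasing on an interval with $x_\infty$ in its interior. By LaSalle's principle the equilibrium is asymptotically stable. It also attracts every solution whose $x$-component stays in the interval, provided the sublevel sets of $\mathcal V$ over the interval are compact.

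In case (iii) with $c<0$, this applies on $(0,\infty)$ with $x_\infty^2=\max(-b,-c)/a$. If instead $b<0<c$, then $\varphi\ge2\sqrt{ac}$. So $y\to0$ and $x\to\sqrt{-b/a}$, and this limit is a hyperbolic sink.

In case (ii), take $x_\infty$ to be the larger root of $\varphi$, and use the interval $[\sqrt{c/a},\infty)$. First suppose that $\kappa^2>4a\max(b,c)$. We must show that $\vartheta\le\sqrt{a/c}$.

* If $b\ge c$, then $g'\ge g(\kappa-g)$, so $g\ge\kappa$. Therefore $\vartheta'\le a+b\vartheta^2-\kappa\vartheta$, which keeps $\vartheta<\sqrt{a/b}$.
* If $b<c$, put $\Psi=g-\kappa-(b-c)\vartheta$ and $Q=a-\kappa\vartheta+c\vartheta^2$. Then
$$\vartheta'=Q-\Psi\vartheta,\qquad\Psi'=-g\Psi+(c-b)(Q-\Psi\vartheta).$$
Initially $\Psi>0$. While $\vartheta<\vartheta_\infty$ we have $Q>0$, so $\Psi$ stays positive. In turn, $\vartheta'\le Q$ keeps $\vartheta<\vartheta_\infty<\sqrt{a/c}$.

This proves the claim for constant schedules. For every $\kappa>2\sqrt{ac}$, the Jacobian of (4.1) at the equilibrium has trace $-2ax_\infty<0$ and determinant $y_\infty\varphi'(x_\infty)>0$. These sinks vary continuously with $\kappa$. On compact intervals of $\kappa$, their basins contain balls of a common radius. We can therefore start with a large $\kappa$ and lower it to $\kappa_\infty$ in finitely many small steps, waiting long enough at each. $\square$

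The coefficient $a$ arises from a term that the ExKF omits. The classical second-order filter [5] restores this term in the equation for the mean.

**Corollary 4.3.** *Assume (A1)–(A3), and add $\tfrac12\epsilon^2\,(D^2F(m):P)\,dt$ to the first equation of (2.1). For $\gamma=\kappa\epsilon$ with any constant $\kappa>0$, this filter is accurate with offset zero.*

*Proof.* The new term is added to $n$. It is $O(\epsilon^2)$, so Steps 1–3 of Lemma 3.3 are unchanged. It adds $\epsilon^2q:\Pi+O(r^2\rho)$ inside the brackets of (3.11) and (3.12). Lemma 3.4 and Theorem 3.1 therefore hold with $a$ replaced by $0$ in the slow system. The solution then has $\vartheta\equiv0$ and $g\to\kappa$, and $(0,\kappa)$ is a hyperbolic sink. $\square$

## 5. Analysis of Optimal Inflation

Stronger inflation reduces the offset but admits more noise into the phase. The next theorem gives the balance. The first term on its right-hand side does not depend on $\gamma$, and tends to $2h$.

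**Theorem 5.1.** *Assume (A1)–(A3) and regime (II). Put $\mathcal E=\gamma+\epsilon^2/\gamma^2$. Then whp the filter exists on $[0,T]$, and*
$$\frac1{\epsilon^2T}\int_0^T|H\delta|^2dt=\frac1T\int_0^T\operatorname{tr}(R\Pi)\,dt+\frac\gamma2+\frac{\mathcal Ia^2\epsilon^2}{\gamma^2}+o(\mathcal E)$$
*in probability. If $a\ne0$ and $\beta<1/3$, the asymptotically optimal rate in this regime is*
$$\gamma_{\rm opt}=(4\mathcal Ia^2)^{1/3}\,\epsilon^{2/3},$$
*and the corresponding excess error is $(\tfrac34+o(1))\gamma_{\rm opt}$.*

*Proof.* All order symbols hold in probability, uniformly on the indicated time intervals. Note that $\epsilon^{2/3}\le\mathcal E\le2\epsilon^\beta$.

**Step 1: a priori bounds.** Here $\kappa\ge\epsilon^{-\beta}$. While $|\bar\vartheta|\le1$, (3.13) gives
$$(1/\bar g)'=1-\kappa/\bar g+O\big(\eta(1+\kappa/\bar g)\big).$$
Initially $\kappa/\bar g=O(1)$. Hence $\kappa/C\le\bar g\le C\epsilon^{\beta-1}$ throughout, and $\kappa/\bar g=1+O(\eta)$ for $\tau\ge1/2$. Also $|\bar\vartheta|'\le C-\bar g(|\bar\vartheta|-C\eta)$, so $|\bar\vartheta|\le C\eta$.

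It follows that $t_\eta=T$ and $|\delta|\le\epsilon\ell^3$ on $[0,T]$. Put $t_2=1/(2\epsilon)$. Since $\eta$ is arbitrary,
$$s=(1+o(1))\gamma/\mathcal I,\qquad\rho=O(\epsilon\ell),\qquad r=O(\gamma)\qquad\text{on }[t_2,T].\tag{5.1}$$

The interval $[0,1/\epsilon]$ contributes $O(\epsilon\ell^6)=o(\mathcal E)$ to the normalized error. Write $\mathrm{Av}$ for the time average over $[1/\epsilon,T]$. We have $\mathrm{Av}(|H\xi|^2-\operatorname{tr}R\Pi)=O(T^{-1/2})=o(\mathcal E)$. Since $\delta=\epsilon\xi+\zeta$, it remains to evaluate $\mathrm{Av}|H\zeta|^2$ and $\mathrm{Av}(\xi^TR\zeta)$.

**Step 2: the phase error.** By (5.1), equation (3.11) becomes
$$d\chi=\big[-\gamma\chi-j\epsilon^2q(\xi)+O(\epsilon\ell|\chi|+\gamma\epsilon\ell)\big]dt+\epsilon(H\tilde F)^Tdw .$$
Define
$$\chi_0(t)=\frac{\mathcal Ia\epsilon^2}{\gamma^2}+\epsilon\int_{t_2}^te^{-\gamma(t-u)}(HF)^Tdw,\qquad\mathcal S=\frac{\epsilon\sqrt{\mathcal E}}\gamma .$$
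Gaussian tail bounds give $\chi_0=O(\ell\mathcal S)$.

Apply variation of constants from $t_2$. On a block of length $O(\ell)$, the weight $e^{-\gamma(t-u)}j(u)$ has relative variation $O(\gamma\ell)$, while $|q(\xi)|\le C\ell^2$. Thus (3.8) and (5.1) allow us to replace $-jq(\xi)$ by $\mathcal Ia/\gamma$, with total error $o(\epsilon^2/\gamma^2)$. The term $O(\gamma\epsilon\ell)$ contributes $O(\epsilon\ell)$, and so does replacing $\tilde F$ by $F$. Therefore
$$|\chi-\chi_0|(t)\le o(\mathcal S)+Ce^{-\gamma(t-t_2)}+C\epsilon\ell\int_{t_2}^te^{-\gamma(t-u)}|\chi|\,du .$$
Since $\epsilon\ell^2/\gamma\to0$, Gronwall's inequality gives $\chi=\chi_0+o(\mathcal S)$ on $[1/\epsilon,T]$.

On this interval, (A3) shows that $\chi_0$ has variance $(1+o(1))\epsilon^2\mathcal I/(2\gamma)$. Its correlations decay at rate $\gamma$, so $\mathrm{Av}(\chi_0^2|Hf|^2)$ has variance $O(\mathcal S^4/(\gamma T))=o(\mathcal S^4)$. Now use $\zeta=s\chi f+O(\gamma\epsilon\ell)$ and $\langle|Hf|^2\rangle=\mathcal I$. We obtain
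$$\epsilon^{-2}\mathrm{Av}|H\zeta|^2=\frac\gamma2+\frac{\mathcal Ia^2\epsilon^2}{\gamma^2}+o(\mathcal E),\qquad\zeta=O(\epsilon\ell\sqrt{\mathcal E}).$$

**Step 3: the cross term.** Properties 2.1(1) give $d(G\xi)=-A^TG\xi\,dt+U^TH^Tdw$. By (3.1) and Itô's formula,
$$d(\xi^TG\zeta)=\Big[-\xi^TR\zeta+\xi^TG(n-\Delta R\zeta)+\epsilon\big(\operatorname{tr}(U\Delta R)-\xi^TG\Delta R\xi\big)\Big]dt+d\mathcal M .$$
Here $\mathcal M$ is a local martingale whose quadratic variation grows at rate $O(\epsilon^2\ell^2)$. After averaging, the martingale and the boundary terms are $O(\epsilon^2\ell)=o(\epsilon\mathcal E)$. The second term in the bracket is $O(\epsilon^2\ell^3+\epsilon\gamma\ell^2\sqrt{\mathcal E})=o(\epsilon\mathcal E)$.

For the last term, apply variation of constants to (3.2) as in Lemma 3.3. With (5.1), this gives
$$\Delta=\gamma\Delta_1+o(\gamma),\qquad\Delta_1(t)=\frac{ff^T}{\mathcal I}+\int_{-\infty}^t\hat S(t,u)\Pi(u)\hat S(t,u)^Tdu .$$
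The matrix $\Delta_1$ is bounded and deterministic. Since $\Pi G=U$, the process $\operatorname{tr}(U\Delta_1R)-\xi^TG\Delta_1R\xi$ has mean zero. Its correlations decay exponentially, so its average is $o(1)$. The remainder $o(\gamma)$ multiplies $1+|\xi|^2$, whose average is $O(1)$.

Hence $\mathrm{Av}(\xi^TR\zeta)=o(\epsilon\mathcal E)$, which proves the expansion. Minimizing its two explicit terms gives $\gamma_{\rm opt}$. $\square$

## 6. Examples

### 6.1 Periodic case

Identify $\mathbb R^2$ with $\mathbb C$, take $H=\mathrm{Id}$, and for real $\nu$ let
$$\dot v=\Big[i+\frac{1+i}2(|v|^2-1)+\frac{i\nu}4(|v|^2-1)^2\Big]v .$$
The unit circle satisfies (A1)–(A3), with $h=\mathcal I=1$. In the rotating frame, a displacement $e=e_1+ie_2$ has linearization $\dot e=(1+i)e_1$. Direct calculation gives
$$\omega e=e_2-e_1,\quad q(e)=2e_1e_2+\nu e_1^2,\quad\Pi=\begin{pmatrix}1&1\\1&1\end{pmatrix},\quad F=\binom01,\quad f=\binom{-1}0 .$$
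Therefore $a=b=-(2+\nu)$ and $c=2-\nu$.

If $|\nu|>2$, the critical inflation rate is $2\sqrt{\nu^2-4}\,\epsilon$. If $|\nu|<2$, the uninflated filter is accurate, with normalized mean square error $2+(2+\nu)/(2-\nu)$. Optimal inflation reduces this to $2$. The linearization on the circle does not depend on $\nu$, so no criterion based only on the tangent dynamics can distinguish the two cases.

### 6.2 Chaotic case

Divergence can be produced on a general hyperbolic set by adding unobserved, stable variables. These change neither the signal nor the data.

**Proposition 6.1.** *Let $F$ be smooth, and assume (A1)–(A3) and $\langle|H(f-F)|^2\rangle>0$. For a symmetric matrix variable $W$, consider the model*
$$\dot v=\big(1+\mathcal K(v):(W-vv^T)\big)F(v),\qquad\frac d{dt}(W-vv^T)=-(W-vv^T),$$
*written in the coordinates $(v,W)$ and observed through $Hv$. There is a smooth $\mathcal K$ such that the lift of $\Lambda$ to the graph $W=vv^T$ satisfies (A1)–(A3), and all three of its coefficients are positive and as large as desired. If $\Lambda$ is an attractor, so is its lift.*

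*Proof.* Take $\mathcal K=\mathcal N-\dot{\mathcal N}$, where $\mathcal N$ is a smooth symmetric matrix function and the dot is the derivative along $F$. The graph is invariant, carries the original flow, and attracts exponentially. Near it, the $v$-component follows a time change of the original flow.

Along the lifted set, the covector $\omega\,dv+\mathcal N:d(W-vv^T)$ is bounded and invariant. Its kernel contains the lift of $E^u\oplus E^s$, with uniformly contracting quotient. Hence (A1) holds, and this covector is the new $\omega$. The new $E^u$, $\Pi$ and $f$ are the lifts of the old ones, and (A2) and (A3) are inherited.

For a family of solutions with first and second variations $e$ and $e^{(2)}$, we have $\frac d{dt}(\omega e^{(2)})=2q(e)$. If the family lies in the graph, then $d(W-vv^T)$ takes the value $2ee^T$ on its second variation. The new quadratic form on lifted vectors is therefore
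$$q(e)+e^T(\dot{\mathcal N}+A^T\mathcal N+\mathcal NA)e .$$
Use the Riccati equation for $\Pi$ and the identity $\frac d{dt}(f\mp F)=A(f\mp F)-\Pi Rf$. The changes in $a$, $b$ and $c$ are then
$$-\langle\mathcal N:\Pi R\Pi\rangle,\qquad-2\langle(f-F)^T\mathcal N\Pi Rf\rangle,\qquad-2\langle(f+F)^T\mathcal N\Pi Rf\rangle .$$
For $\mathcal N=-G$, the first expression equals $2h>0$. By Properties 2.1, each of the others equals
$$2\langle H(f-F)\cdot Hf\rangle=\langle|H(f-F)|^2\rangle>0 .$$
Choose $\mathcal N$ to be a large multiple of a smooth function uniformly close to $-G$ on $\Lambda$. $\square$

For invertible $H$, the extra hypothesis fails only if $f=F$ on the support of $\mu$. This forces $HF\perp HE^u$ there, which a suitable choice of $H$ avoids. Thus every smooth hyperbolic attractor satisfying (A1) yields a model on which the uninflated ExKF diverges as $\epsilon\to0$, for almost every signal drawn from the SRB measure.

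## 7. Conclusions

For the ExKF on a hyperbolic set, started near the truth with small noise, the need for inflation is decided by the three averages (2.2), provided they are nonzero. When inflation is necessary, the critical rate is proportional to the noise. The best rate in regime (II) is much larger, being proportional to the two-thirds power of the noise. Neither effect involves model error or sampling error, and linearization about the signal detects neither.

Three questions remain open. First, the results cover hyperbolic subsets of the partially observed Lorenz '63 model, but not its full attractor, and we have not determined the signs of $a,b,c$ for that model. Second, accuracy is proved in probability on polynomially long intervals. An infinite-time statement would require control of the filter after rare large excursions. Third, ensemble filters contain the second-order correction to the mean automatically, but sample third moments enter their covariance equation. Their slow system has yet to be identified.
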